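# Sharp convergence rates for value iteration and the rolling horizon procedure under the aperiodicity transformation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The aperiodicity transformation replaces each transition matrix $P$ of a Markov Decision Process by $(1-\tau)I+\tau P$. We determine the worst-case speed of Value Iteration on the transformed model, and hence the horizon needed by the Modified Rolling Horizon procedure. If the Bellman equation has condition number $\kappa$ and one transformed optimal policy mixes within $t\ge\kappa/\tau$ steps, the error halves every $O\big((\kappa^2t^2/(\tau(1-\tau)))^{1/3}\big)$ iterations. We prove a matching lower bound. When all stationary policies of the original model mix within $m$ steps and $\tau$ is fixed, the exact order is $m^{4/3}$; the best previous bound was $m^2$. We also show that, for fixed $\tau$, the transformation increases the halving time by at most a constant factor, and can shorten the required horizon by a polynomial factor on aperiodic models.

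**Key-words:** Markov decision problems, Relaxed value iteration, Rolling horizon, Mixing time.

## 1 Introduction

### 1.1 Statement of the problem: the horizon of the modified procedure

A controller who follows the Rolling Horizon procedure (**RH**) solves an $n$-stage problem at every step and carries out its first decision. Under the average reward criterion, periodicity can make this policy suboptimal for arbitrarily large $n$. Della Vecchia, Di Marco and Jean-Marie [4] therefore propose the Modified Rolling Horizon procedure (**MRH**). One fixes $0<\tau<1$, replaces each transition matrix $P_d$ by

$$P_{d,\tau}=\theta I+\tau P_d,\qquad \theta:=1-\tau, \tag{1}$$

and runs **RH** on the new model. The gains of stationary policies do not change, and convergence is restored.

The effect on speed is less clear. Theorem 4 of [4] shows that a one-step contraction coefficient $\delta$ turns into the larger number $1-\tau+\delta\tau$, which suggests a loss. We ask two questions.

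**Q1** Which horizon makes **MRH** $\varepsilon$-optimal, given the time that stationary policies take to forget their initial state?

**Q2** On a model that does not need the transformation, how much can be lost, or gained, by applying it?

Our answers are the following.

- If every stationary policy mixes within $m$ steps, a horizon of order $m^{4/3}\tau^{-1}\theta^{-1/3}\log(1/\varepsilon)$ suffices, whatever the number of states. This is a special case of Theorem 1, which also covers periodic models. Theorem 3 shows that the factor in front of the logarithm has the right order.
- The transformation multiplies the time needed to halve the error by at most $85/\tau$ (Theorem 2). It can divide the required horizon by a factor of order $m^{2/3}$ (Example 1).

After a review of the literature, Section 2 fixes the notation. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 concludes, and the Appendix proves a mixing estimate for the examples.

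### 1.2 Literature review

Transformation (1) is due to Schweitzer [12]. Schweitzer and Federgruen characterized the convergence of Value Iteration (**VI**) in [13] and showed in [14] that it is geometric. Explicit rates classically come from contraction in one or several steps [5], as do the bounds for **RH** of Hernández-Lerma and Lasserre [6]. When the optimal policy is unique, Morton and Wecker [9] bound the eventual rate by its subdominant eigenvalue, and Mustafin, Sheng and Baumann [10] obtain a contraction factor that depends on the action gap.

On the transformed model, **VI** is a Krasnosel'skiĭ–Mann iteration, also called *relaxed* **VI**. Its residual is $O(n^{-1/2})$ by the theorem of Baillon and Bruck [2], extended to variable parameters by Cominetti, Soto and Vaisman [3]. Lee and Ryu [7] carried this estimate over to multichain models.

The closest work is that of Zurek and Chen [16]. They introduce the Bellman condition number $\kappa$ and deduce from [3] that, for $\tau=1/2$, the residual halves every $O(\kappa^2)$ steps [16, Theorem 5.1]. Under uniform mixing this gives $O(m^2)$. We use the same two ingredients together with a new inequality, (7) below, which lowers the exponent to $4/3$. They also show that a different algorithm, restarted Halpern iteration, needs only $O(\kappa)$ steps. Our lower bound shows that no choice of relaxation parameters matches that speed.

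## 2 The Value Iteration algorithm on the transformed model

The state space $S$ and the action sets are finite, and rewards lie in $[0,1]$. A decision rule $d$ has reward vector $r_d$, transition matrix $P_d$ and gain $g^d$. We write $Tv=\max_d\{r_d+P_dv\}$, $\mathbf{sp}(v)=\max v-\min v$, and $\|\cdot\|$ for the supremum norm. Scalars are identified with constant vectors.

Starting from $v_0=0$, the transformed algorithm computes

$$v_{n+1}=\max_d\{r_d+P_{d,\tau}v_n\}$$

and a maximizer $d_{n+1}$. With horizon $n$, **MRH** applies the stationary policy $d_n$.

Throughout, we assume that $Th=h+g$ for some vector $h$ and scalar $g$, as is the case in unichain and weakly communicating models [11]. Then $g$ is the optimal gain. The vectors $c_d=g+h-r_d-P_dh$ are nonnegative. We call them *costs*; each state has an action of zero cost. Put

$$Uw=\max_d\{-c_d+P_dw\},\qquad Vw=\theta w+\tau Uw=\max_d\{-\tau c_d+P_{d,\tau}w\}.$$

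The vectors $w_n=\tau v_n-h-n\tau g$ satisfy $w_{n+1}=Vw_n$.

**Convergence concepts.** We follow the *error* and the *residual*,

$$a_n=\mathbf{sp}(w_n),\qquad e_n=\|Uw_n-w_n\|=\|v_{n+1}-v_n-g\|.$$

The maps $U$ and $V$ are monotone, commute with the addition of constants and fix $0$. They are therefore nonexpansive and preserve every cube $[x,y]^S$. Hence $\min w_n$ is nondecreasing, while $\max w_n$, $a_n$ and $e_n$ are nonincreasing. Also $e_0\le1$.

The gain of $d_{n+1}$ is obtained by applying its limit matrix to $v_{n+1}-v_n$, so

$$0\le g-g^{d_{n+1}}\le e_n. \tag{2}$$

We use the following result from [2, 3]. If $F$ is a nonexpansive self-map of a convex set of diameter $D$ in a normed space, and $x_{n+1}=\theta x_n+\tau Fx_n$, then $\|Fx_n-x_n\|\le D/\sqrt{\pi\tau\theta n}$. Applied to $U$ on the cube $[\min w_k,\max w_k]^S$, it gives

$$e_{k+n}\le \frac{a_k}{\sqrt{\pi\tau\theta n}}\qquad(k\ge0,\ n\ge1). \tag{3}$$

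## 3 Convergence of the VI and MRH procedures

### 3.1 Convergence conditions

For a stochastic matrix $P$, let $\delta(P)=\max_{s,s',E}|P(s,E)-P(s',E)|$. This coefficient is convex and submultiplicative. It bounds the total variation distance from any row of $P$ to any invariant law.

The first condition is the Bellman sharpness of [16, Definition 5.3], in the case where $h$ is unique up to a constant.

**Condition 1.** *For some $\kappa\ge1$ and all $w$, $\ \mathbf{sp}(w)\le\kappa\,\mathbf{sp}(Uw-w)$.*

The second concerns a single optimal policy of the transformed model.

**Condition 2.** *For some integer $t\ge\kappa/\tau$, a rule $d^*$ of zero cost, possibly randomized, satisfies $\delta(P_{d^*,\tau}^{\,t})\le1/4$.*

The third is uniform mixing of the original model. It quantifies Condition 4 of [4].

**Condition 3.** *For some integer $m\ge1$, every deterministic rule $d$ satisfies $\delta(P_d^m)\le1/4$.*

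A bound $\kappa=O(m)$ appears in [16, Section 4]. We include a short proof.

**Lemma 1.** *Condition 3 implies Condition 1 with $\kappa=3m$. It also implies $\delta(P_{d,\tau}^{\,t})\le 1/4$ for every deterministic $d$ and every integer $t\ge8m/\tau$.*

*Proof.* Shift a nonconstant $w$ so that $\max w=-\min w=a/2$. Let $-\epsilon_1$ and $\epsilon_2$ be the minimum and maximum of $Uw-w$. Evaluating at a maximizer and at a minimizer of $w$ shows that $\epsilon_1,\epsilon_2\ge0$.

Let $d$ attain the maximum in $Uw$ where $w\ge0$, and have zero cost elsewhere. Then $P_dw\ge w-\epsilon_1$ on the first set, and $P_dw\le w+\epsilon_2$ on the second. Consequently, at all states,

$$P_dw^+\ge w^+-\epsilon_1,\qquad P_dw^-\ge w^--\epsilon_2.$$

After $m$ steps, the chain started at a maximizer of $w$ is thus in $\{w>0\}$ with probability at least $1-2m\epsilon_1/a$. Started at a minimizer, it is in $\{w<0\}$ with probability at least $1-2m\epsilon_2/a$. Hence $1/4\ge1-2m(\epsilon_1+\epsilon_2)/a$, which proves the first claim.

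For the second, let $Y$ be binomial with parameters $(t,\tau)$. By convexity and the Chernoff bound,

$$\delta(P_{d,\tau}^{\,t})\le\mathbb E\,\delta(P_d^Y)\le \tfrac1{16}+\mathbb P(Y<2m)\le\tfrac1{16}+e^{-9/4}<\tfrac14.\qquad\square$$

**Remark 1.** The transform of any unichain model satisfies Condition 3 for some $m$. Applying the first part of the proof to $V$ shows that every unichain model, periodic or not, satisfies Conditions 1 and 2 for some $\kappa$ and $t$.

### 3.2 Convergence results

Define

$$K=\left(\frac{\kappa^2t^2}{\tau\theta}\right)^{1/3}. \tag{4}$$

**Theorem 1.** *Under Conditions 1 and 2, with $C_1=2\cdot10^5$,*

$$a_n\le 2^{1-n/(C_1K)}a_0,\qquad e_n\le 2^{1-n/(C_1K)}e_0 .$$

*In particular, **MRH** is $\varepsilon$-optimal for every horizon $n\ge1+C_1K\log_2(2/\varepsilon)$.*

Taking $\kappa=3m$ and $t=\lceil 8m/\tau\rceil\le9m/\tau$ gives:

**Corollary 1.** *Under Condition 3, the same conclusions hold with $K$ replaced by $9m^{4/3}/(\tau\theta^{1/3})$.*

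The proof needs two lemmas. The first is a known passage from mixing to minorization; see [1] and [15].

**Lemma 2.** *If $\delta(P)\le1/4$, there is a probability $\psi$ such that $P^2(s,\cdot)\ge\psi/2$ for all $s$.*

*Proof.* Let $\mu$ be invariant. For $j$ in its support put $k(s,j)=\min\{1,P(s,j)/\mu(j)\}$, so that $\sum_j\mu(j)k(s,j)\ge3/4$. Since $xy\ge x+y-1$ on $[0,1]^2$,

$$P^2(s,j)\ge\mu(j)\sum_i\mu(i)k(s,i)k(i,j)\ge\mu(j)\Big(\sum_i\mu(i)k(i,j)-\tfrac14\Big).$$

The last expression does not depend on $s$, and its sum over $j$ is at least $1/2$. Normalize its positive part. $\square$

The second lemma is the main step. If $\max w_n$ barely decreases, then many states have a nearly maximal value at *some* iteration in a short window. When the residual is small, each of them keeps a high value for many consecutive iterations. Many states must then be high at the *same* iteration, and mixing raises $\min w_n$.

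**Lemma 3.** *Under Conditions 1 and 2, if $a_k>0$ then*

$$a_{k+146t}\le a_k-\frac{a_k^2}{2^{15}\kappa\, e_k}.$$

*Proof.* Both conditions survive a rescaling of the costs. After rescaling, adding a constant and renumbering, we may assume that $k=0$, $\min w_0=0$ and $\max w_0=1$.

Let $N=\lceil\kappa/\tau\rceil\le t$. Condition 1 gives $\mathbf{sp}(w)\le N\,\mathbf{sp}(Vw-w)$ for all $w$. Let $\ell=\tau e_0$. Then $\|w_{i+1}-w_i\|\le\ell$ for all $i$, and $1\le2N\ell$. Set

$$b=\Big\lceil\frac1{4\ell}\Big\rceil\le N,\qquad J=64N,\qquad \eta=\frac b{64J},\qquad\sigma=\frac{2\eta}J .$$

Since $N\tau\le2\kappa$, we have $\eta\ge1/(2^{15}\kappa e_0)$. It suffices to prove $a_{146t}\le1-\eta$. Suppose the contrary. Then

$$\max w_i>1-\eta\quad\text{and}\quad\min w_i<\eta\qquad\text{for all }i\le146t. \tag{5}$$

*Step 1: an envelope.* Define, state by state,

$$z=\max\Big\{0,\ \max_{1\le i\le J}(w_i-1+\sigma i)\Big\},\qquad Z=\max_s z(s).$$

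By (5), $\eta<Z\le2\eta$. We have $z\ge0$, and $z\ge w_{i-1}-1+\sigma(i-1)$ for $1\le i\le J$; the case $i=1$ holds because $w_0\le1$. Applying $V$ to these inequalities gives $Vz\ge z-\sigma$.

*Step 2: flattening the envelope.* Let $\rho=1/(8N)$. The monotone contraction $u\mapsto\rho z+(1-\rho)Vu$ has a fixed point $u\in[0,Z]^S$. By Step 1 it sends $z-\sigma/\rho$ to a vector at least as large. Therefore

$$u\ge z-\sigma/\rho=z-\eta/4,\qquad \max u\ge3Z/4.$$

Moreover $Vu-u=\rho(Vu-z)$ has span at most $2\rho Z$. Hence $\mathbf{sp}(u)\le Z/4$, and $u\ge Z/2$ at every state.

*Step 3: reaching the set $\{z>0\}$.* By Lemma 2, choose a probability $\psi$ with $P_{d^*,\tau}^{\,2t}(s,\cdot)\ge\psi/2$ for all $s$. Let $d$ attain the maximum in $Vu$, and write $P=P_{d,\tau}$ and $\Gamma_j=\tau\sum_{i<j}P^ic_d\ge0$. Unrolling the equation for $u$ gives

$$u=\sum_{j\ge0}\rho(1-\rho)^j\,(P^jz-\Gamma_j).$$

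Each bracket is at most $Z$, and the indices $j\ge16N$ have total weight at most $e^{-2}<1/4$. Since $\psi u\ge Z/2$, some $j<16N$ satisfies $\psi(P^jz-\Gamma_j)\ge Z/4$. For this $j$ and $\nu=\psi P^j$,

$$\nu\{z>0\}\ge\tfrac14,\qquad \psi\Gamma_j\le2\eta. \tag{6}$$

*Step 4: a common iteration.* If $z(s)>0$, then $w_i(s)>1-2\eta\ge3/4$ for some $1\le i\le J$. As $(b-1)\ell\le1/4$, the $b$ numbers $w_i(s),\dots,w_{i+b-1}(s)$ are all at least $1/2$. By (6), $\sum_{i=1}^{2J}\nu w_i\ge b/8$. So some $i\le2J$ has $\nu w_i\ge b/(16J)=4\eta$.

Using $d$ for $j$ steps gives $w_{i+j}\ge P^jw_i-\Gamma_j$, and hence $\psi w_{i+j}\ge2\eta$. Using $d^*$ for $2t$ further steps, and recalling that $w_{i+j}\ge0$, we get

$$w_{i+j+2t}\ge P_{d^*,\tau}^{\,2t}w_{i+j}\ge\tfrac12\psi w_{i+j}\ge\eta$$

at every state. Since $i+j+2t\le144N+2t\le146t$, this contradicts (5). $\square$

*Proof of Theorem 1.* We first show that

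$$a_{k+n}\le10^7\,\frac{\kappa t}{n}\,e_k\qquad(k\ge0,\ n\ge1). \tag{7}$$

For $n<146t$ this follows from $a_k\le2\kappa e_k$. Otherwise, assume $a_{k+n}>0$. By Lemma 3 and the monotonicity of the residual, each block of $146t$ iterations after time $k$ increases $1/a$ by at least $1/(2^{15}\kappa e_k)$. There are at least $n/(292t)$ complete blocks, and $292\cdot2^{15}<10^7$. This proves (7).

Now apply (3) and (7) one after the other, in either order:

$$a_{k+2n}\le\frac{10^7}{\sqrt\pi}\Big(\frac Kn\Big)^{3/2}a_k,\qquad e_{k+2n}\le\frac{10^7}{\sqrt\pi}\Big(\frac Kn\Big)^{3/2}e_k .$$

For $n=\lceil6\cdot10^4K\rceil$ the factor is below $1/2$, and $2n\le C_1K$. Iterating gives both estimates. The statement on **MRH** follows from (2) and $e_0\le1$. $\square$

**Remark 2.** Combining (3) with $a_n\le2\kappa e_n$, as in [16], gives a halving time of order $K_0=\kappa^2/(\tau\theta)$. Our bound is $K=t^{2/3}K_0^{1/3}$, which is smaller whenever $t<K_0$.

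### 3.3 Comparison with the untransformed model

The next result extends Theorem 4 of [4], up to a constant, beyond one-step contractions. Its proof uses a discrete form of the nonlinear Chernoff estimate of Miyadera and Oharu [8].

**Theorem 2.** *Suppose that $\mathbf{sp}(U^Hw)\le\mathbf{sp}(w)/2$ for all $w$, that is, $H$ steps of untransformed **VI** always halve the error. Then $a_{k+n}\le a_k/2$ for all $k$ and all $n\ge85H/\tau$.*

*Proof.* Let $Y_j$ be binomial with parameters $(j,\tau)$. For all $w$ and all $i,j\ge0$,

$$\|V^jw-U^iw\|\le\mathbb E|Y_j-i|\cdot\|Uw-w\|.$$

For $i=0$ or $j=0$ this is the triangle inequality. The other cases follow by induction on $j$ from

$$\|V^jw-U^iw\|\le\theta\|V^{j-1}w-U^iw\|+\tau\|V^{j-1}w-U^{i-1}w\|.$$

Take $i=2H$ and $j=\lfloor i/\tau\rfloor\ge i$. Then $0\le i-j\tau\le\min\{1,i\theta\}$ and $\operatorname{Var}Y_j\le i\theta$, so $\mathbb E|Y_j-i|\le2\sqrt{H\theta}$. Apply the estimate to $w_{k+l}$ with $l=\lceil82H/\tau\rceil$. By (3),

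$$a_{k+l+j}\le\frac{a_k}4+\frac{4\sqrt{H\theta}}{\sqrt{82\pi H\theta}}\,a_k\le\frac{a_k}2 ,$$

and $l+j\le85H/\tau$. $\square$

## 4 Sharpness of the convergence rates

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $t$ be an integer, and suppose*

$$\kappa\ge C,\qquad \theta\ge\kappa^{-2},\qquad C\kappa/\tau\le t\le\kappa^2/(\tau\theta).$$

*Each statement below holds for some model with at most two actions per state which satisfies Conditions 1 and 2, and also Condition 3 with $m\le\tau t/8$.*

*a) $a_n\ge a_0/16>0$ for all $n\le cK$.*

*b) If $\tau\ge3/4$, then $a_n\ge e^{-Cn/K}a_0/8>0$ for all $n$.*

*c) Given $0<\varepsilon\le t^{-12}$, no horizon $n\le cK$ makes **MRH** $\varepsilon$-optimal, however ties are broken. If $\tau\ge3/4$, the same is true of all $n\le cK\log(1/\varepsilon)$.*

For fixed $\tau$ and large $m$, the choice $t=\lfloor8m/\tau\rfloor$, $\kappa=m/C$ shows that Corollary 1 is sharp too.

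### 4.1 A family of models

A token moves around a ring. Occasionally the controller is offered a random second position, and must keep one of the two.

Let $L\ge1001$ be odd, let $M$ be a positive multiple of $L$, and let $0\le\beta\le1/3$. Put $\alpha=1/(LM)$ and $p=(L-1)\alpha$. The states are the subsets of $\mathbb Z_L$ with one or two elements, and the actions in a state are its elements. After action $x$, the next state has the law $R(x,\cdot)$ given by:

- $\{x+1,y\}$ with probability $\alpha$, for each $y\ne x+1$ (an *offer*);
- $\{x+2\}$ with probability $\beta$;
- $\{x+1\}$ with probability $1-\beta-p$.

The following lemma is proved in the Appendix.

**Lemma 4.** *There are an absolute constant $c_0>0$ and an absolute integer $C_0\ge8$ such that, for any rewards, Condition 1 holds with $\kappa=7L$ and Condition 3 holds with $m=C_0M$. Under every deterministic rule, each two-element state has stationary probability at least $c_0/(L^2M)$.*

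To define the rewards, take $f:\mathbb Z_L\to[0,1]$. The system

$$(1-\beta-p)\varphi(\{x+1\})+\beta\varphi(\{x+2\})=f(x)$$

has a solution with $\|\varphi\|\le4$, because $1-2\beta-p\ge1/4$. Put $\varphi=0$ on two-element states, so that $R\varphi=f$.

Fix a rule $d^\circ$ with $d^\circ(\{x,x+1\})=x$ for all $x$, and a penalty $0\le\zeta\le1$. Let

$$r(s,x)=f(x)-\varphi(s)-\zeta\,\mathbf 1[x\ne d^\circ(s)].$$

These rewards lie in $[-5,5]$. The change $r\mapsto(r+5)/10$, made at the end, divides all errors and losses by $10$.

We have $g=0$ and $h=-\varphi$, and the cost of an action is its penalty. Thus $w_0=\varphi$ and $a_0\le8$. The functions $q_n=Rw_n$ on $\mathbb Z_L$ satisfy $q_0=f$ and $\mathbf{sp}(q_n)\le a_n$. When $\zeta=0$, they obey the closed recursion

$$q_{n+1}(x)=\theta q_n(x)+\tau\Big[\beta q_n(x+2)+(1-\beta)q_n(x+1)+\alpha\sum_y\big(q_n(y)-q_n(x+1)\big)^+\Big]. \tag{8}$$

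Consider a bump of width $W$ evolving under (8). The transformation spreads it out in about $W^2/(\tau\theta)$ steps. The offers raise the rest of the ring to its height in about $LM/(\tau W)$ steps. The two times agree when $W^3=LM\theta$, and this balance produces the exponents in (4).

### 4.2 Slow trajectories

The first estimate allows the parameter to change at each step.

**Lemma 5.** *Let $\beta=\zeta=0$. Let $1\le B\le L/24$ be an integer and let $f$ be the indicator of $\{-B,\dots,B\}$. Use the parameter $\tau_k\in[0,1]$ at step $k$ of (8). If*

$$\sum_{k<n}\tau_k(1-\tau_k)\le\frac{B^2}{16}\qquad\text{and}\qquad\sum_{k<n}\tau_k\le\frac{LM}{24B},$$

*then $\mathbf{sp}(q_n)\ge1/2$.*

*Proof.* Dropping the last term of (8) gives $q_n(x)\ge\mathbb Ef(x+Y)$, where $Y$ is a sum of independent Bernoulli variables with means $\tau_k$. Take $x$ to be an integer nearest to $-\mathbb EY$. By Chebyshev's inequality,

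$$\max q_n\ge\mathbb P(|Y-\mathbb EY|\le B/2)\ge3/4.$$

The function $\Phi_k(u)=u+\alpha\sum_y(q_k(y)-u)^+$ has slopes in $[0,1]$. Define $b_0=0$ and $b_{k+1}=(1-\tau_k)b_k+\tau_k\Phi_k(b_k)$, and put $\bar q_k=q_k-b_k$. By induction,

$$0\le\bar q_{k+1}(x)\le(1-\tau_k)\bar q_k(x)+\tau_k\bar q_k(x+1).$$

Hence $\sum_x\bar q_k(x)\le3B$, and $b_{k+1}-b_k=\tau_k\alpha\sum_x\bar q_k(x)\le3B\alpha\tau_k$. It follows that $\min q_n\le b_n+3B/L\le1/4$. $\square$

The second gives an exact geometric decay.

**Lemma 6.** *Let $\tau\ge3/4$, $\beta=\theta/\tau$ and $\zeta=0$. Let $1\le B\le L':=(L-1)/2$ be an integer. For a suitable $f$, we have $\mathbf{sp}(q_n)=\lambda^n$ for all $n$, where*

$$\lambda\ge1-20\theta/B^2-2B\alpha .$$

*Proof.* For $f_n(x)=q_n(x-n)$, recursion (8) becomes symmetric:

$$f_{n+1}(x)=\theta f_n(x-1)+(1-2\theta)f_n(x)+\theta f_n(x+1)+\tau\alpha\sum_y\big(f_n(y)-f_n(x)\big)^+ .$$

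Suppose that $f_n$ is even and nonincreasing on $\{0,\dots,L'\}$. Let $\Delta(j)=f_n(j-1)-f_n(j)$ for $1\le j\le L'$. The sum over $y$ increases by $(2j-1)\Delta(j)$ when $x$ passes from $j-1$ to $j$. So $f_{n+1}$ is even, and its differences are

$$(A\Delta)(j)=\theta\Delta(j-1)+\big(1-2\theta-\tau\alpha(2j-1)\big)\Delta(j)+\theta\Delta(j+1),$$

with the conventions $\Delta(0)=-\Delta(1)$ and $\Delta(L'+1)=0$.

The matrix $A$ is symmetric. It is nonnegative, since $1-3\theta-\alpha L\ge0$. Its largest eigenvalue $\lambda$ therefore has a nonnegative eigenvector, which we scale to have sum $1$. Let $f$ be the even function with these differences and $f(L')=0$. By induction, $\mathbf{sp}(f_n)=\lambda^n$.

To bound $\lambda$, use

$$\langle\Delta,(I-A)\Delta\rangle=\theta\Big[2\Delta(1)^2+\sum_{j=1}^{L'}\big(\Delta(j)-\Delta(j+1)\big)^2\Big]+\tau\alpha\sum_{j=1}^{L'}(2j-1)\Delta(j)^2 .$$

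Take $\Delta(j)=\sin(\pi j/(B+1))$ for $j\le B$, and $0$ beyond. The square bracket is at most $2\pi^2(B+1)^{-2}\langle\Delta,\Delta\rangle$, and the last term is at most $2B\alpha\langle\Delta,\Delta\rangle$. $\square$

A small penalty turns a slow error into a loss of gain.

**Lemma 7.** *Let $q_n$ be the solution of (8). If $\mathbf{sp}(q_n)>(L+n\tau)\zeta$, then in the model with penalty $\zeta$ every maximizer $d_{n+1}$ loses at least $c_0\zeta/(L^2M)$ in gain.*

*Proof.* Let $q_n^\zeta$ be the sequence $Rw_n$ of the penalized model. The penalty lowers $V$ by at most $\tau\zeta$, so $q_n-n\tau\zeta\le q_n^\zeta\le q_n$. Hence $\mathbf{sp}(q_n^\zeta)>L\zeta$.

The action $d_{n+1}(s)$ maximizes $q_n^\zeta(x)-\zeta\mathbf 1[x\ne d^\circ(s)]$ over $x\in s$. If $d_{n+1}=d^\circ$, then $q_n^\zeta(x+1)\le q_n^\zeta(x)+\zeta$ all around the ring, which contradicts the bound on the span. So $d_{n+1}$ pays the cost $\zeta$ in some two-element state, and Lemma 4 applies. $\square$

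### 4.3 Proof of Theorem 3

The constant $C$ is taken large compared with all other absolute constants. Let $L$ be the largest odd integer at most $\kappa/7$, and $M$ the largest multiple of $L$ at most $\tau t/(8C_0)$. Then $L\ge\kappa/8$ and $M\ge\tau t/(16C_0)$. Lemmas 4 and 1 give Conditions 1–3 with the required parameters.

Let $W=(LM\theta)^{1/3}$. The hypotheses give $W^3\ge C/(128C_0)\ge1$ and $M\theta\le\kappa^2/(8C_0)\le L^2$. Thus $1\le W\le L$. Moreover,

$$\frac{W^2}{\tau\theta}=\frac{LM}{\tau W}$$

lies between two absolute multiples of $K$. Put $B=\lceil W/48\rceil$, so that $W/48\le B\le\min\{2W,L/24\}$.

With this $B$, Lemma 5 gives $\mathbf{sp}(q_n)\ge1/2$ for $n\le cK$, which proves a). Lemma 6 gives $\lambda\ge1-C'/K$ for an absolute $C'$. Since $K\ge t\ge C$, we get $\lambda\ge e^{-2C'/K}$, which proves b).

For c), take $\zeta=20\varepsilon L^2M/c_0\le1$. Since $L\le M\le t$ and $K\le\kappa t\le t^2$,

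$$(L+n\tau)\zeta\le\frac{20}{c_0}\,t^5\varepsilon\, e^{n/K}\le\sqrt\varepsilon\,e^{n/K}.$$

For small $c$, the right side is below $1/2$ when $n\le cK$. It is below $e^{-2C'n/K}$ when $n\le cK\log(1/\varepsilon)$. We apply Lemma 7 to the model of a) in the first case and to that of b) in the second. The loss is at least $20\varepsilon$, that is, $2\varepsilon$ after the rewards are rescaled. $\square$

### 4.4 Discussion

**Example 1.** *The transformation can accelerate an aperiodic model.* Take $M=L$, $\beta=0$, and let $f$ be the indicator of $\{0\}$. Two distinct rows of $R$ overlap in mass $L^{-2}$. So the one-step condition of [6], which is Condition 5 of [4], holds with $\delta=1-L^{-2}$.

Without the transformation ($\tau=1$), recursion (8) gives $\mathbf{sp}(q_n)=\delta^n$ exactly. Lemma 7 remains valid for $\tau=1$. With $L$ large, $\varepsilon\le L^{-12}$ and $\zeta=20\varepsilon L^3/c_0$, it shows that **RH** needs a horizon of order at least $L^2\log(1/\varepsilon)$.

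On the same model, **MRH** with $\tau=3/4$ needs only $O(L^{4/3}\log(1/\varepsilon))$, by Corollary 1. This happens although the coefficient $1-\tau+\delta\tau$ is larger than $\delta$.

**Remark 3.** Varying $\tau$ along the iterations cannot improve the exponent. Take $M=L$ large and $B=\lceil L^{2/3}\rceil$ in Lemma 5. On this one model, $a_n\ge a_0/16$ for all $n\le cL^{4/3}$ and for *every* sequence $(\tau_k)$ in $[0,1]$.

**Remark 4.** Section 3.3 of [4] reports a claim from [14] that $\gamma=\max_d\delta(P_d^{M_0})$, with $M_0=|S|(|S|-1)/2$, is a rate of convergence per $M_0$ steps, and leaves it unsettled. In that form the claim fails, even for transformed models. Take $\tau=3/4$ and $M=L$ large in Lemma 6. For the transformed model, Lemmas 4 and 1 give $\gamma^{1/M_0}\le e^{-c/L}$, whereas $\lambda\ge e^{-C/L^{4/3}}$.

## 5 Conclusions

For Value Iteration on the transformed model, the worst-case halving time has order $(\kappa^2t^2/(\tau\theta))^{1/3}$ throughout the range of Theorem 3. Under uniform mixing it has order $m^{4/3}/(\tau(1-\tau)^{1/3})$, an expression which is smallest at $\tau=3/4$. Theorem 2 and Example 1 give a reason to apply the transformation even to models known to be aperiodic.

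Our constants are far too large for a practical stopping rule, and models with nonconstant optimal gain are not covered. For $\tau<3/4$, the lower bound on the horizon matches the upper bound only up to the factor $\log(1/\varepsilon)$.

## Appendix

We prove Lemma 4. Each step brings an offer with probability $p\le1/M$, independently of the past. A step without an offer is called *ordinary*. Its length is $2$ with probability $\beta/(1-p)\le2/5$, and $1$ otherwise.

**Condition 1.** The next $L$ steps are all ordinary with probability at least $1/4$. Given this, they visit the state $\{0\}$ with probability at least $3/5$, since skipping it requires a step of length $2$ from position $-1$. So under any policy, the expected time to reach $\{0\}$ is at most $7L$. In particular the model is unichain.

Given $w$, the vector $Uw$ lies between $P_{d'}w$ and $P_{d''}w$, where $d'$ has zero cost and $d''$ attains the maximum in $Uw$. Hence $Uw=Pw$ for the matrix $P$ of some randomized rule.

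Let $y=w-Pw$, and note that $\min y\le0\le\max y$. The difference $w(s)-w(\{0\})$ is the expected sum of $y$ along the chain $P$ started at $s$, before it reaches $\{0\}$. It therefore lies in $[7L\min y,\,7L\max y]$. Thus $\mathbf{sp}(w)\le7L\,\mathbf{sp}(y)$.

**Condition 3.** Fix a deterministic rule $d$. Let $D$ be the matrix that sends each state to its chosen action. Then $P_d=DR$, and the successive actions form a chain on $\mathbb Z_L$ with matrix $Q=RD$.

For $u\ne0$, let $n(u)$ count the $x$ such that $d(\{x,x+u\})=x+u$. The rule keeps exactly one element of each pair, so $n(u)+n(-u)=L$. Hence

$$\chi(u)=\frac{2n(u)}{L(L-1)},\qquad\chi(0)=0,$$

defines a probability with $\chi(u)+\chi(-u)=2/(L-1)$ for $u\neq0$.

Consider $4M+1$ steps from $x_0$, of which exactly one is an offer, and suppose that the offer is accepted. Let $X_j$ be the total length of the first $j$ ordinary steps, and put $X=X_{4M}$. An offer that follows $j$ ordinary steps is made at position $x_0+1+X_j$.

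By Markov's inequality, $\mathbb P(X\le6M)\ge1/5$. Condition on a value $X\le6M$. The ordinary steps are then in uniformly random order, and at least $2M$ of them have length $1$. So each of the first $M$ steps has length $1$ with conditional probability at least $1/4$, whatever the earlier steps were.

Every integer in $[0,M-1]$ therefore occurs among the $X_j$ with conditional probability at least $1/4$. For every $x\in\mathbb Z_L$, the conditional mean number of $j$ with $x_0+1+X_j=x$ is thus at least $M/(4L)$. Summing over the time of the offer and the accepted displacement $u$ gives

$$Q^{4M+1}(x_0,x')\ge(1-p)^{4M}\alpha\,\frac M{4L}\sum_{u\ne0}n(u)\,\mathbb P(X\le6M,\ x_0+1+X+u=x').$$

Now $(1-p)^{4M}\ge4^{-4}$ and $n(u)\ge L^2\chi(u)/4$. So $Q^{4M+1}$ dominates $4^{-6}/5$ times the kernel of a random walk on $\mathbb Z_L$ whose step law has $\chi$ as a convolution factor.

It remains to show that $\chi$ spreads quickly. Even functions have the same mean under $\chi$ as under the uniform law on $\mathbb Z_L\setminus\{0\}$. For $k\ne0$, write $\omega=2\pi ku/L$ with $u$ of law $\chi$. Since $L$ is odd,

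$$|\hat\chi(k)|^2\le(\mathbb E\cos\omega)^2+\mathbb E\sin^2\omega=\frac1{(L-1)^2}+\frac L{2(L-1)}\le0.51 .$$

By Parseval's identity, $\sum_{k\ne0}|\hat\chi(k)|^2\le 2L/(L-1)-1\le1.01$. Fourier inversion then gives $\chi^{*6}\ge(1-1.01\cdot0.51^2)/L\ge1/(2L)$. Consequently,

$$Q^{6(4M+1)}(x,x')\ge c_0/L\quad\text{for all }x,x',\qquad c_0=\tfrac12\,(4^{-6}/5)^6 .$$

Thus $\delta(Q^{6(4M+1)})\le1-c_0$. Since $P_d^{\,n+1}=DQ^nR$, we have $\delta(P_d^{\,n+1})\le\delta(Q^n)$. Condition 3 follows with $m=C_0M$ for an absolute integer $C_0\ge8$.

Finally, the invariant law $\nu$ of $Q$ satisfies $\nu\ge c_0/L$. The invariant law of $P_d$ is $\nu R$, which gives each pair $\{x,y\}$ mass at least $\nu(x-1)\alpha\ge c_0/(L^2M)$. $\square$
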